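# How Many Domains Suffice for a Committee? Domain Generalization Without the Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dwork, Hu and Shao showed that min-max ERM, trained on $n$ random domains, exceeds error $\tau$ on at most an $O((d\log^2 n+\log(1/\delta))/n)$ fraction of all domains, where $d$ is the domain shattering dimension. A known net theorem removes one logarithm. We show how to remove the other, and at what price. For every fixed $\eta>0$, a committee of min-max ERMs attains the optimal rate $O((d+\log(1/\delta))/n)$. The error threshold becomes $(1+\eta)\tau$ for a randomized vote and $(2+\eta)\tau$ for a majority vote. The slack cannot be dropped, and no deterministic predictor improves the factor $2$. With an additive term for the dimension at a second threshold, we also obtain the optimal dependence on the slack for randomized predictors, which is $d/\eta$.

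## 1 Introduction

A diagnostic rule developed at a few hospitals is often used at many others. However carefully it is chosen, it will have blind spots among the hospitals that contributed no data. Rules developed from different groups of hospitals may have different blind spots, so a committee of such rules could serve more hospitals than any one member.

We study this possibility in the model of Dwork, Hu and Shao [DHS25]. A learner sees $n$ domains (data distributions) drawn from an unknown distribution $\mathcal P$. Some hypothesis in a known class $\mathcal H$ has error somewhat below $\tau$ on every domain. The learner seeks a predictor $g$ for which $\mathrm{Er}_{\mathcal P,\tau}(g)$, the fraction of domains where its error exceeds $\tau$, is small. The main theorem of [DHS25] states that, with probability $1-\delta$, min-max empirical risk minimization (ERM) achieves

$$\mathrm{Er}_{\mathcal P,\tau}=O\left(\frac{d\log^2n+\log(1/\delta)}{n}\right),$$

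where $d$ is the domain shattering dimension. The net theorem of Bourneuf, Charbit and Thomassé [BCT25] reduces $\log^2 n$ to $\log(n/d)$, which is the best bound we know of. The lower bound in [DHS25] has no logarithm of $n$. This leaves a question:

**Can a learner fail on only an $O(d/n)$ fraction of the domains, and what must it give up to do so?**

### 1.1 Our Contributions

Our first result removes the logarithm using the same dimension $d$ and the same assumption on $\mathcal P$ as [DHS25]. We run min-max ERM on random subsets of the training domains and let the outputs vote. For every $\eta\in(0,1]$, the failure rate is

$$O\left(\frac{d\log(2/\eta)+\log(1/\delta)}{\eta n}\right).$$

This holds at threshold $(1+\eta)\tau$ for a randomized vote and at $(2+\eta)\tau$ for the majority vote (Theorem 4.1). For fixed $\eta$ and thresholds below $1/2$ it is optimal, because point-mass domains encode realizable PAC learning [EHKV89].

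Our second result sharpens the dependence on $\eta$. Reweighting the committee gives

$$O\left(\frac{d/\eta+d_0+\log(1/\delta)}{n}\right),$$

where $d_0$ is the domain shattering dimension at a lower threshold (Theorem 4.4). The main new tool is a multiscale conditioning argument (Lemma 4.6). It concentrates the members' common failures in one small set and spreads out all their other failures.

We then prove lower bounds for arbitrary learners, proper or not (Theorem 4.7). Randomized predictors cannot beat $\frac dn\min\{1/\eta,\log(n/d)\}$. Deterministic predictors cannot beat $\frac dn\log(n/d)$ at any threshold below twice the optimal error. Together, our bounds determine the minimax rate for randomized predictors in all of $n,d,\eta,\delta$ (Corollary 4.8).

Finally, for classes of finite VC dimension, the slack can be absorbed into the margin already present in the learning goal of [DHS25]. The number of domains needed for failure rate $\gamma$ is then linear in $1/\gamma$ (Corollary 5.1).

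### 1.2 Related Work

Dwork, Ghasemi and Hu [DGH26] reduce the total number of labeled examples needed in this model, with bounds stated up to logarithmic factors. We study the number of domains.

Voting removes the logarithm in realizable PAC learning, as shown by Hanneke [Han16], by Larsen [Lar23] for bagging, and by Rawal and Zhivotovskiy [RZ26] for three voters. The closest techniques come from adversarially robust learning. Montasser [Mon26] bounds by $O(d/(\theta^2n))$ the mass on which a $\theta$ fraction of ERMs err, and analyzes bagging by leaving one example out. Hanneke and Shaeiri [HS26] obtain optimal rates from a deterministic leave-one-out bound for bagging over all subsets.

Theorem 4.1 follows that scheme, together with the high-probability conversion of [ACSZ23]. The double counting that handles partial concepts is from [BCT25]. The use of high moments in Lemma 4.5 is inspired by [RZ26]. Lemma 4.6 uses the covering theorem of Alon, Hanneke, Moran and Waknine [AHMW26], and its conditioning under an entropy budget is in the spirit of correlation rounding [RT12].

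Our lower bounds hide the target among unobserved alternatives, as in lower bounds for proper learning [BHMZ20]. Here the argument also has to apply to improper learners. That a majority vote at most doubles the average error of its voters is folklore.

## 2 Preliminaries

Write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. All implicit constants are absolute, and we assume the usual measurability conditions.

A *partial concept* on $Z$ is a map $f:Z\to\{0,1,\bot\}$. A class of partial concepts *shatters* a set if it realizes every $\{0,1\}$-labeling of that set. Its VC dimension is the largest size of a shattered set [AHHM21]. If this dimension is at most $d$, where $d\ge1$, then by the Sauer–Shelah–Perles lemma the class realizes at most

$$\Phi_d(r):=\big(e(1+r/d)\big)^d$$

$\{0,1\}$-labelings of any sequence of $r$ points. We use two further results.

**Theorem 2.1** ([ACSZ23, Theorem 2.1], with all labels equal to $0$). *Let $\phi_S:Z\to[0,1]$ be defined for every finite multiset $S$ in $Z$. Suppose that $\sum_i\phi_{U-z_i}(z_i)\le\Lambda$ for every finite sequence $U=(z_i)$. Let $z_1,\dots,z_n$ be i.i.d. from $\mathcal P$, with $n$ divisible by $4$. Then with probability at least $1-\delta$,*

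$$\frac4{3n}\sum_{t=n/4}^{n-1}\mathbb E_{z\sim\mathcal P}\,\phi_{\{z_1,\dots,z_t\}}(z)=O\left(\frac{\Lambda+\log(2/\delta)}n\right).$$

**Theorem 2.2** ([AHMW26, Theorem 2.4]). *Let $\mathcal F$ be a partial class of VC dimension at most $d$ on a finite probability space $(B,\nu)$, and let $\xi\in(0,1/2]$. There is a family $\mathcal C$ of subsets of $B$ with $\ln|\mathcal C|=O(d\ln^2(1/\xi))$ such that every $f\in\mathcal F$ has some $C\in\mathcal C$ with*

$$\nu(f^{-1}(1)\setminus C)+\nu(f^{-1}(0)\cap C)\le\xi.$$

The cited statement is for uniform $\nu$. Duplicating points gives rational weights. A limit then gives all weights, since there are only finitely many families $\mathcal C$.

## 3 Problem Setup for Domain Generalization

A domain $\mathcal D$ is a distribution on $X\times\{0,1\}$. We are given a family $\mathcal G$ of domains and a class $\mathcal H\subseteq\{0,1\}^X$. A *randomized predictor* $g:X\to[0,1]$ predicts $1$ on $x$ with probability $g(x)$. For a distribution $\mathcal P$ on $\mathcal G$, let

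$$\mathrm{err}_{\mathcal D}(g)=\mathbb E_{(x,y)\sim\mathcal D}|g(x)-y|,\qquad \mathrm{Er}_{\mathcal P,\tau}(g)=\Pr_{\mathcal D\sim\mathcal P}[\mathrm{err}_{\mathcal D}(g)>\tau].$$

Let $\tau^\star$ be the least threshold at which some $h^\star\in\mathcal H$ has $\mathrm{Er}_{\mathcal P,\tau^\star}(h^\star)=0$.

**Definition 3.1** (Domain shattering dimension [DHS25]). Fix $\tau$ and $\alpha\ge0$. Associate with $h\in\mathcal H$ the partial concept on $\mathcal G$ that equals $1$ where $\mathrm{err}_{\mathcal D}(h)>\tau$, equals $0$ where $\mathrm{err}_{\mathcal D}(h)<\tau-\alpha$, and equals $\bot$ elsewhere. The VC dimension of this partial class is $\mathrm{Gdim}(\mathcal H,\mathcal G,\tau,\alpha)$.

**Data access.** As in [DHS25], each training domain comes with estimates satisfying

$$|\widehat{\mathrm{err}}_{\mathcal D}(h)-\mathrm{err}_{\mathcal D}(h)|<\varepsilon\quad\text{for all }h\in\mathcal H.\tag{1}$$

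We take each estimate to be computed from its own domain, so that the pairs $z=(\mathcal D,\widehat{\mathrm{err}}_{\mathcal D})$ are i.i.d. Empirical errors on $O((\mathrm{VCdim}(\mathcal H)+\log(n/\delta))/\varepsilon^2)$ examples per domain suffice: conditioning each domain's data on (1) changes the experiment by at most $\delta$ in total variation.

Let $Z$ be the set of pairs satisfying (1) and $\mathrm{err}_{\mathcal D}(h^\star)\le\tau^\star$. We also write $\mathcal P$ for the law of $z$.

**Min-max ERM.** For a finite multiset $W$ in $Z$, let $h_W\in\mathcal H$ minimize the largest estimated error over $W$. Ties are broken by a fixed rule, and $h_\emptyset$ is arbitrary. Comparison with $h^\star$ gives $\mathrm{err}_{\mathcal D}(h_W)<\tau^\star+2\varepsilon$ for every domain in $W$. Hence, if $\tau^\star\le\tau-\alpha-2\varepsilon$, the partial concept $f_W$ associated with $h_W$ satisfies

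$$f_W(z)=0\quad\text{for every }z\in W.\tag{2}$$

We call any map $W\mapsto f_W$ satisfying (2), with values in a partial class of VC dimension at most $d$, a *consistent rule of dimension $d$*. Subsets of a sample always mean subsets of its positions.

## 4 Domain Sample Complexity of Committees

A *committee* is a finitely supported distribution $Q$ on $\mathcal H$. Let $v(x)=\mathbb E_{h\sim Q}h(x)$. For $\theta\in(0,1/2)$, define the *trimmed vote* and the *majority vote* by

$$g_{Q,\theta}(x)=\min\left\{1,\frac{(v(x)-\theta)_+}{1-2\theta}\right\},\qquad \mathrm{maj}_Q(x)=\mathbb I[v(x)\ge1/2].$$

### 4.1 Upper Bound

**Bagged Min-Max ERM Algorithm.** Discard at most three domains so that $4$ divides $n$. Choose $t$ uniformly from $\{n/4,\dots,n-1\}$, and then a uniformly random subset $W$ of the first $t$ domains. Let $Q$ be the law of $h_W$. Return $\hat g=g_{Q,\eta/6}$ and $\hat h=\mathrm{maj}_Q$. The algorithm does not need to know $\tau,\alpha,\delta$ or $\mathcal G$.

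**Theorem 4.1.** *Let $d\ge\max\{1,\mathrm{Gdim}(\mathcal H,\mathcal G,\tau,\alpha)\}$, $\eta\in(0,1]$ and $\delta\in(0,1/2)$. If $\tau^\star\le\tau-\alpha-2\varepsilon$, then with probability at least $1-\delta$,*

$$\max\left\{\mathrm{Er}_{\mathcal P,(1+\eta)\tau}(\hat g),\ \mathrm{Er}_{\mathcal P,(2+\eta)\tau}(\hat h)\right\}=O\left(\frac{d\log(2/\eta)+\log(1/\delta)}{\eta n}\right).$$

We need two lemmas. The first shows that a committee tolerates a few failing members.

**Lemma 4.2.** *If $\Pr_{h\sim Q}[\mathrm{err}_{\mathcal D}(h)>\sigma]\le\theta$, then*

$$\mathrm{err}_{\mathcal D}(g_{Q,\theta})\le\frac{\sigma}{1-2\theta},\qquad \mathrm{err}_{\mathcal D}(\mathrm{maj}_Q)\le\frac{2\sigma}{1-2\theta}.$$

*Proof.* For an example $(x,y)$, let $u$ be the $Q$-mass of hypotheses that misclassify it. Let $u'$ be the part of this mass coming from hypotheses with $\mathrm{err}_{\mathcal D}(h)\le\sigma$. Then $(u-\theta)_+\le u'$ and $\mathbb E_{\mathcal D}u'\le\sigma$. For either value of $y$,

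$$|g_{Q,\theta}(x)-y|=\min\left\{1,\frac{(u-\theta)_+}{1-2\theta}\right\}\le\frac{u'}{1-2\theta}.$$

This proves the first bound. If the majority errs, then $u\ge1/2$, so $|g_{Q,\theta}(x)-y|\ge1/2$. This proves the second. ∎

The second lemma limits how often a consistent rule can fail at the same points. Its conditional form will be used in Section 4.2.

**Lemma 4.3.** *Fix a consistent rule of dimension $d$ and points $z_1,\dots,z_N$. Let $W\subseteq[N]$ be uniformly random, and put $A(W)=\{i:f_W(z_i)=1\}$. Let $E$ be an event of probability at least $2^{-\ell}$, and put $p_i=\Pr[i\in A(W)\mid E]$. Then for every $\theta\in(0,1]$,*

$$\sum_i(p_i-\theta)_+\le\ell+d\log_2(4/\theta),\qquad\text{and}\qquad\sum_ip_i^2\le2\ell+7d.$$

*Proof.* Fix $R\subseteq[N]$ of size $r$. Call a pair $(w,a)$ of disjoint subsets of $R$ *realized* if some concept in the class is $0$ on $w$ and $1$ on $a$. At most $\Phi_d(r)$ realized pairs have any given union, so there are at most $2^r\Phi_d(r)$ in total.

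By (2), the pair $(W\cap R,a)$ is realized for every $a\subseteq A(W)\cap R$. Since $W\cap R$ is uniform,

$$\mathbb E\,2^{|A(W)\cap R|}\le\Phi_d(r).$$

Conditioning on $E$ multiplies this bound by at most $2^\ell$. Jensen's inequality now gives

$$\sum_{i\in R}p_i\le\ell+d\log_2\big(e(1+r/d)\big).$$

Apply $\ln(ex)\le\ln(1/\lambda)+\lambda x$ with $\lambda=\theta\ln2$ and $x=1+r/d$. The right side is then at most $\ell+d\log_2(4/\theta)+\theta r$. Taking $R=\{i:p_i>\theta\}$ proves the first claim. The second follows by integrating the first, since $p^2=2\int_0^1(p-\theta)_+\,d\theta$. ∎

*Proof of Theorem 4.1.* Put $\theta=\eta/6$. For a sample $S$, let $q_S(z)$ be the probability that $f_W(z)=1$ when $W$ is a uniform subset of $S$.

Fix $U=(z_1,\dots,z_N)$ and apply Lemma 4.3 with no conditioning. Since $i\in A(W)$ forces $i\notin W$, we have $q_{U-z_i}(z_i)=2p_i$. Hence

$$\sum_i\big(q_{U-z_i}(z_i)-\theta/2\big)_+=2\sum_i(p_i-\theta/4)_+\le2d\log_2(16/\theta).$$

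Theorem 2.1 therefore applies to $\phi_S=(q_S-\theta/2)_+$.

The function $\bar q(z)=\Pr_{h\sim Q}[\mathrm{err}_{\mathcal D}(h)>\tau]$ is the average of $q_S(z)$ over the prefixes $S$ used by the algorithm. By Markov's inequality and convexity, with probability at least $1-\delta$,

$$\mathcal P(\bar q>\theta)\le\frac2\theta\,\mathbb E_z(\bar q(z)-\theta/2)_+=O\left(\frac{d\log(2/\eta)+\log(1/\delta)}{\eta n}\right).$$

On all other domains Lemma 4.2 applies with $\sigma=\tau$, and $1/(1-2\theta)\le1+\eta/2$. ∎

**Remark 4.1** (Small committees). It suffices to draw $O(\log(n/\delta)/\eta)$ hypotheses from $Q$. Run the proof with $\theta/2$ in place of $\theta$. On a domain with $\bar q\le\theta/2$, the Chernoff bound shows that more than a $\theta$ fraction of the draws fail with probability at most $\delta/n$. By Markov's inequality, these additional bad domains have mass at most $1/n$, except with probability $\delta$.

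### 4.2 Optimal Dependence on the Slack

We now remove the factor $\log(2/\eta)$, as well as the factor $1/\eta$ on the confidence term.

**Theorem 4.4.** *Let $\tau_0<\tau-\alpha$, and let $d,d_0\ge1$ be integers with*

$$\mathrm{Gdim}(\mathcal H,\mathcal G,\tau,\alpha)\le d,\qquad\mathrm{Gdim}(\mathcal H,\mathcal G,\tau_0,\alpha_0)\le d_0.$$

*Let $\eta\in(0,1]$, $\delta\in(0,1/2)$ and $\varepsilon\le\eta\tau/8$. There is a learner that outputs a randomized predictor $\hat g$ and a deterministic predictor $\hat h$ with the following property. Whenever $\tau^\star\le\tau_0-\alpha_0-2\varepsilon$, with probability at least $1-\delta$,*

$$\max\left\{\mathrm{Er}_{\mathcal P,(1+\eta)\tau}(\hat g),\ \mathrm{Er}_{\mathcal P,(2+\eta)\tau}(\hat h)\right\}=O\left(\frac{d/\eta+d_0+\log(1/\delta)}n\right).$$

The committee will be an average of conditioned bagging distributions. We first show that conditioning on an event of probability $e^{-\ell}$ can make a majority fail only on mass about $(d_0+\ell)/n$.

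**Lemma 4.5** (Small cores). *Fix a consistent rule of dimension $d_0$. Let $S\sim\mathcal P^n$, and let $Q$ be the uniform distribution on subsets $W$ of $S$. For a nonempty family $E$ of such subsets, define*

$$\mathrm{core}(E)=\{z:Q(f_W(z)=1\mid E)\ge1/2\}.$$

*There is an absolute constant $C_0$ such that, with probability at least $1-\delta$, every $E$ satisfies*

$$n\,\mathcal P(\mathrm{core}(E))\le C_0\big(d_0+\ln(1/\delta)+\ln(1/Q(E))\big).$$

*Proof.* Fix an integer $k\ge d_0$. For $x\in Z^k$, let $q_S(x)$ be the $Q$-probability that $f_W$ equals $1$ at every coordinate of $x$. Put $Y_k=\mathcal P^k\{x:q_S(x)\ge8^{-k}\}$. We first bound $\mathbb EY_k$.

Append $x\sim\mathcal P^k$ to $S$, and use the notation of Lemma 4.3 on these $n+k$ points. For a tuple $I$ of distinct indices, let $p(I)=\Pr[I\subseteq A(W)]$. Call $I$ *popular* if $p(I)\ge16^{-k}$. Prefixes of popular tuples are popular. For popular $I$, Lemma 4.3 with the event $\{I\subseteq A(W)\}$ and $\ell=4k$ gives

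$$\sum_{i\notin I}p(I,i)^2\le15k\,p(I)^2.$$

By induction on the length, the sum of $p(I)^2$ over popular $k$-tuples is at most $(15k)^k$. So there are at most $(3840k)^k$ popular $k$-tuples.

The tuple of appended positions has $p(I)=2^{-k}q_S(x)$, so it is popular exactly when $q_S(x)\ge8^{-k}$. There are at least $n^k$ tuples of length $k$, and by exchangeability they are equally likely to be popular. Thus $\mathbb EY_k\le(3840k/n)^k$. By Markov's inequality and a union bound, with probability at least $1-\delta$,

$$Y_k\le(7680k/n)^k\quad\text{for all }k\ge k_0:=d_0+\lceil\log_2(1/\delta)\rceil.\tag{3}$$

Assume (3), and fix $E$ whose core $K$ has positive mass. Take $k=k_0+\lceil\log_2(1/Q(E))\rceil$ and draw $x\sim\mathcal P(\cdot\mid K)^k$. By Jensen's inequality,

$$\mathbb E_x\,Q(f_W=1\text{ on }x\mid E)=\mathbb E_{W\sim Q(\cdot\mid E)}\big[\mathcal P(f_W=1\mid K)^k\big]\ge2^{-k}.$$

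Hence, with probability at least $2^{-k-1}\ge4^{-k}$ over $x$, the conditional probability on the left is at least $4^{-k}$. Since $Q(E)\ge2^{-k}$, each such $x$ has $q_S(x)\ge8^{-k}$. Therefore $Y_k\ge(\mathcal P(K)/4)^k$, and (3) gives $n\mathcal P(K)=O(k)$. ∎

The next lemma is the heart of the argument. In our application, $L_\omega$ and $M_\omega$ are the sets of domains on which a hypothesis has error above $\tau$ and above $\tau_0$, respectively.

**Lemma 4.6** (Spreading the failures). *Let $Q$ be a distribution with full support on a finite set $\Omega$, and let $\mu$ be a finite measure on a finite set $Z'$. Let $L_\omega\subseteq M_\omega\subseteq Z'$ for $\omega\in\Omega$. Assume the following, for some $d\ge1$ and $b\ge0$.*

1. *The partial concepts equal to $1$ on $L_\omega$, to $0$ outside $M_\omega$, and to $\bot$ elsewhere form a class of VC dimension at most $d$.*
2. *For every nonempty $E\subseteq\Omega$, the set $\mathrm{core}(E)=\{z:Q(z\in M_\omega\mid E)\ge1/2\}$ has measure at most $C_0(b+\ln(1/Q(E)))$.*

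*Then for every $T=2^s$ with $s\ge1$, there are nonempty sets $E_1\supseteq\dots\supseteq E_T$ such that*

$$\mu\Big\{z:\sum_{t=1}^TQ(z\in L_\omega\mid E_t)>6\Big\}\le C_1(dT+b),$$

*where $C_1$ is an absolute constant.*

*Proof.* We draw a hidden $\omega^*\sim Q$ and gradually reveal information about it. Points with a large conditional failure probability are examined soon. Points with a small one are examined less often, in larger batches.

**The process.** For each level $i\in[s]$, divide $[T]$ into consecutive *blocks* of length $2^i$. Start with $E_1=\Omega$ and $K_1=\emptyset$. At time $t$, put $q_t(z)=Q(z\in L_\omega\mid E_t)$. For each block $J$ ending at $t$, with level $i$ and first time $t_0$, let

$$B_J=\{z\notin K_{t_0}:\ q_u(z)>4^{-i}\text{ for some }u\in J\}.$$

As a function of $B_J$ and $i$, fix a family $\mathcal C_J$ of subsets of $B_J$ and an assignment $\omega\mapsto C_J(\omega)\in\mathcal C_J$ such that

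$$\mu\big((L_\omega\cap B_J)\setminus C_J(\omega)\big)+\mu\big(C_J(\omega)\setminus M_\omega\big)\le d\,4^{-i}\quad\text{for all }\omega,\tag{4}$$

$$\ln|\mathcal C_J|=O\big(d\,x_J^{1/8}\big),\qquad\text{where }x_J=4^i\mu(B_J)/d.\tag{5}$$

If $x_J\le1$, the family $\{\emptyset\}$ works. Otherwise apply Theorem 2.2 on $B_J$ with $\xi=1/(2x_J)$.

Reveal $C_J:=C_J(\omega^*)$ for every block ending at $t$. Let $E_{t+1}$ consist of the elements of $E_t$ that give the same answers. Let $K_{t+1}$ be the union of $K_t$ and the newly revealed sets. Write $K=K_{T+1}$.

Given the answers before time $t$, the law of $\omega^*$ is $Q(\cdot\mid E_t)$.

**Step 1: points outside $K$.** Fix any outcome of the process and any $z\notin K$. Call a time $t$ *late* for $z$ if $z\in B_J$ for some block $J$ ending before $t$.

Consider the times that are not late. Those with $q_t(z)\le4^{-s}$ contribute at most $1$ to $\sum_tq_t(z)$. For $i\in[s]$, those with $4^{-i}<q_t(z)\le4^{1-i}$ lie in a single level-$i$ block, because every time after the first such block is late. They contribute at most $4\cdot2^{-i}$. So the times that are not late contribute at most $5$ in total.

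Now let $t$ be late, as witnessed by $J$. Let $J'$ be the largest block that contains $J$ and ends before $t$. The parent block of $J'$ contains $t$, so $t$ is one of the $|J'|$ times following $J'$. Also $z\in B_{J'}\setminus C_{J'}$, since $z\notin K$ and thresholds decrease with the level.

For any level-$i$ block $J'$ and any time $t$ after it, all $\omega\in E_t$ have $C_{J'}(\omega)=C_{J'}$. So (4) gives $\int_{B_{J'}\setminus C_{J'}}q_t\,d\mu\le d4^{-i}$. Summing over blocks and the times following them,

$$\int_{Z'\setminus K}\ \sum_{t\text{ late for }z}q_t(z)\,d\mu(z)\le\sum_{i=1}^s\frac T{2^i}\cdot2^i\cdot d4^{-i}\le dT.$$

By Markov's inequality,

$$\mu\Big\{z:\sum_tq_t(z)>6\Big\}\le\mu(K)+dT.\tag{6}$$

**Step 2: a large $K$ requires much information.** Summing (4) over all blocks gives $\mu(K\setminus M_\omega)\le dT$ for every $\omega\in E_{T+1}$. Averaging over $Q(\cdot\mid E_{T+1})$ gives $\mu(K\setminus\mathrm{core}(E_{T+1}))\le2dT$. By assumption 2,

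$$\mathbb E\mu(K)\le2dT+C_0(b+H),\tag{7}$$

where $H=\mathbb E\ln(1/Q(E_{T+1}))$ is the entropy of the sequence of answers.

**Step 3: the information grows sublinearly with $K$.** Put $y=\mathbb E\mu(K)/(dT)$, which is finite. Fix a level-$i$ block $J$ with first time $t_0$, a point $z$, and $u\in J$. Consider the event that $z\notin K_{t_0}$ and that $u$ is the first time in $J$ with $q_u(z)>4^{-i}$. This event is determined by the answers before time $u$. Conditioned on it, $z\in L_{\omega^*}$ with probability greater than $4^{-i}$. Summing over $u$, integrating over $z$, and using (4),

$$\mathbb E\mu(B_J)\le4^i\,\mathbb E\mu(B_J\cap L_{\omega^*})\le4^i\,\mathbb E\mu(C_J)+d.$$

The sets $C_J$ of one level are disjoint subsets of $K$, because each avoids everything revealed before its block began. Hence the average of $\mathbb Ex_J$ over the $T/2^i$ blocks of level $i$ is at most $32^iy+4^i\le32^i(1+y)$.

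Each $\mathcal C_J$ is determined by earlier answers. The chain rule for entropy, (5) and Jensen's inequality give

$$H\le\sum_J\mathbb E\ln|\mathcal C_J|\le O(d)\sum_{i=1}^s\frac T{2^i}\,2^{5i/8}(1+y)^{1/8}=O\big(dT(1+y)^{1/8}\big).$$

Substituting into (7) yields $y\le2+C_0b/(dT)+O((1+y)^{1/8})$. Therefore $y=O(1+b/(dT))$. Some outcome thus has $\mu(K)=O(dT+b)$, and (6) completes the proof. ∎

The chain in Lemma 4.6 depends on $\mu$, which the learner does not know. Because assumption 2 is linear in $\mu$, the minimax theorem removes this dependence.

*Proof of Theorem 4.4.* At the cost of a constant factor, assume we have two independent samples $S,S'$ of $n$ domains each. Put $\theta=\eta/24$ and $b=d_0+\ln(3/\delta)$. Let $T$ be the least power of two with $6/T\le\theta$, and put $\gamma_0=C_1(dT+b)/n$.

Let $Q$ be uniform on the set $\Omega$ of subsets $W$ of $S$. Define

$$L_W=\{\mathcal D\in\mathcal G:\mathrm{err}_{\mathcal D}(h_W)>\tau\},\qquad M_W=\{\mathcal D\in\mathcal G:\mathrm{err}_{\mathcal D}(h_W)>\tau_0\}.$$

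Membership in these sets divides $\mathcal G$ into a finite set $Z'$ of types. Assumption 1 of Lemma 4.6 holds because $\tau_0<\tau-\alpha$.

Let $\mathcal K$ be the polytope of distributions $\mathcal P'$ on $Z'$ for which $\mu=n\mathcal P'$ satisfies assumption 2. The learner can determine $\mathcal K$ from $\mathcal G$ and the hypotheses $h_W$. By Lemma 4.5, applied at $(\tau_0,\alpha_0)$, the true distribution of types lies in $\mathcal K$ with probability at least $1-\delta/3$. Assume that it does. (If $\mathcal K$ is empty, the learner outputs anything.)

For a chain $\Gamma=(E_1,\dots,E_T)$, let $Q_\Gamma$ be the law of $h_W$ when $W\sim\frac1T\sum_tQ(\cdot\mid E_t)$. Define

$$\mathrm{Bad}(\Gamma)=\{\mathcal D:\Pr_{h\sim Q_\Gamma}[\mathrm{err}_{\mathcal D}(h)>\tau]>\theta\}.$$

By Lemma 4.6, each $\mathcal P'\in\mathcal K$ has a chain with $\mathcal P'(\mathrm{Bad}(\Gamma))\le\gamma_0$. There are finitely many chains, and this payoff is linear in $\mathcal P'$. The minimax theorem gives a distribution $\pi$ on chains such that

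$$\mathbb E_{\Gamma\sim\pi}\,\mathcal P'(\mathrm{Bad}(\Gamma))\le\gamma_0\quad\text{for all }\mathcal P'\in\mathcal K.$$

The learner computes $\pi$ and draws $r=\lceil\log_2(3/\delta)\rceil$ chains from it. With probability at least $1-\delta/3$, one of them has $\mathcal P(\mathrm{Bad}(\Gamma))\le2\gamma_0$.

Say that a pair $(\mathcal D,\widehat{\mathrm{err}}_{\mathcal D})$ *rejects* $\Gamma$ if $\Pr_{h\sim Q_\Gamma}[\widehat{\mathrm{err}}_{\mathcal D}(h)>\tau+\varepsilon]>\theta$. By (1), rejection implies $\mathcal D\in\mathrm{Bad}(\Gamma)$. The learner keeps the drawn chain $\Gamma$ with the fewest rejections in $S'$. By multiplicative Chernoff bounds for the $r$ candidates, with probability at least $1-\delta/3$ its true rejection probability is $O(\gamma_0+\log(r/\delta)/n)=O(\gamma_0)$.

Output $\hat g=g_{Q_\Gamma,\theta}$ and $\hat h=\mathrm{maj}_{Q_\Gamma}$. On a pair that does not reject $\Gamma$, Lemma 4.2 applies with $\sigma=\tau+2\varepsilon$. Finally,

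$$\frac{\sigma}{1-2\theta}\le(1+\eta/4)(1+\eta/8)\tau\le(1+\eta/2)\tau.\qquad∎$$

### 4.3 Lower Bound

Both of our lower bounds use products of threshold functions. They hold even if the learner is told its training domains exactly.

**Theorem 4.7.** *Let $\rho\in(0,1/3]$, $d\ge1$ and $n\ge2^{32}d$. For each part below there is a finite pair $(\mathcal H,\mathcal G)$ with $\mathrm{VCdim}(\mathcal H)=d$ and with domain shattering dimension at most $d$ at every threshold and margin. For every learner there is a $\mathcal P$ with $\tau^\star\le\rho$ on which the stated bound holds with probability at least $1/2$.*

*(a) For $\eta\in(0,1/100]$, the learner's randomized predictor $g$ satisfies*

$$\mathrm{Er}_{\mathcal P,(1+\eta)\rho}(g)=\Omega\left(\frac dn\min\left\{\frac1\eta,\log\frac nd\right\}\right).$$

*(b) For $\sigma<2\rho$, if the learner outputs a deterministic predictor $g:X\to\{0,1\}$, then*

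$$\mathrm{Er}_{\mathcal P,\sigma}(g)=\Omega\left(\frac dn\log\frac nd\right).$$

To compare with Theorems 4.1 and 4.4, take the margins and $\varepsilon$ small, so that $\tau$ is close to $\rho$. Part (a) shows that the term $d/\eta$ is necessary. Part (b) shows that the factor $2$ is necessary.

*Proof.* Let $k$ be the largest even integer that is at most $\frac12\log_2(n/d)$ and, in part (a), also at most $1/(4\eta)$. Then $k\ge16$. Put $N=2^k$. In both parts we prove a lower bound of $dk/(512n)$.

**The instance.** Let $X=\{*\}\cup([d]\times\{0,\dots,N\})$. For $u\in[N]^d$, let $h_u(j,x)=\mathbb I[x\ge u_j]$ and $h_u(*)=0$. These hypotheses form a class of VC dimension $d$. The family $\mathcal G$ contains three kinds of domains:

- The point mass $\mathcal D_*$ on $(*,0)$.
- For each $j$, two *anchors*: the point masses on $((j,0),0)$ and on $((j,N),1)$.
- For each $j$ and each dyadic interval $I=(a,b]\subseteq(0,N]$ of length at least $1$, a domain $\mathcal D_{j,I}$. It puts mass $\rho$ on $((j,a),1)$, mass $\rho$ on $((j,b),0)$, and the rest on $(*,0)$.

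For a predictor $g$, write $\Delta_j(I)=g(j,b)-g(j,a)$. Then

$$\mathrm{err}_{\mathcal D_{j,I}}(g)\ge\rho(1+\Delta_j(I)),\qquad\mathrm{err}_{\mathcal D_{j,I}}(h_u)=\rho(1+\mathbb I[u_j\in I]).\tag{8}$$

Every hypothesis has error $0$ on the first two kinds of domains. Two dyadic intervals are nested or disjoint, so two domains $\mathcal D_{j,I},\mathcal D_{j,I'}$ are never shattered. The domain shattering dimension is therefore at most $d$.

**The distributions.** In part (a), let $\mathcal I$ contain all these intervals and put $r=k+1$. In part (b), let $\mathcal I$ contain the unit intervals and put $r=1$. Each element of $[N]$ lies in exactly $r$ members of $\mathcal I$. Put $p=k/(64rn)$. Since $Nk\le n/d$, we have $d|\mathcal I|p\le1/4$.

The distribution $\mathcal P_u$ gives mass $1/(4d)$ to each anchor. It gives mass $p$ to each $\mathcal D_{j,I}$ with $I\in\mathcal I$ and $u_j\notin I$. The remaining mass goes to $\mathcal D_*$. By (8), $\tau^\star\le\rho$.

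**A good predictor must locate $u_j$.** We associate with each predictor $g$ and each $j$ a set $V_j(g)\subseteq[N]$ of size at most $k2^{-k/2}N$. It will have the following property: if $u_j\notin V_j(g)$, then $g$ exceeds the threshold on domains with index $j$ of total $\mathcal P_u$-mass at least $k/(256n)$.

If $g$ exceeds the threshold on an anchor with index $j$, take $V_j(g)=\emptyset$. This works because $1/(4d)\ge k/(256n)$. So assume that $g$ meets the threshold on both anchors.

In part (b), this forces $g(j,0)=0$ and $g(j,N)=1$. Some unit interval $(v-1,v]$ then has $\Delta_j=1$, and by (8) its domain has error at least $2\rho$. Take $V_j(g)=\{v\}$.

In part (a), the anchors give $\Delta_j((0,N])\ge1-2(1+\eta)\rho>1/4$. Call $I$ *steep* if $\Delta_j(I)>\eta$. By (8), $g$ exceeds the threshold on the domain of every steep interval. In the binary tree of dyadic intervals, let $\mathcal T$ be the connected set of steep intervals containing the root.

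We claim that $|\mathcal T|\ge k$. Otherwise $\mathcal T$ contains no leaf, and its $|\mathcal T|+1\le k$ children outside $\mathcal T$ partition $(0,N]$. None of them is steep. Since $\Delta_j$ is additive, this gives $\Delta_j((0,N])\le k\eta\le1/4$, a contradiction.

Choose a subtree of $\mathcal T$ that contains the root and has exactly $k$ nodes. Let $V_j(g)$ be the set of integers covered by its intervals at depth $k/2$, where the root has depth $0$. This set has the required size. If $u_j\notin V_j(g)$, at most $k/2$ nodes of the subtree contain $u_j$. The other nodes have total mass at least $pk/2\ge k/(256n)$.

**The learner cannot locate $u_j$.** Draw $u$ uniformly and fix $j$. Obtain $\mathcal P_u^j$ from $\mathcal P_u$ by moving mass $p$ from $\mathcal D_*$ to each of the $r$ domains $\mathcal D_{j,I}$ with $u_j\in I\in\mathcal I$. The result does not depend on $u_j$. So a learner trained on $\mathcal P_u^j$ has $u_j\in V_j(g)$ with probability at most $k2^{-k/2}$.

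Since $\mathcal P_u^j(\mathcal D_*)\ge1/4$, we have $\mathcal P_u\le(1+4rp)\mathcal P_u^j$ pointwise. For $n$ draws, the likelihood ratio is at most $e^{4rpn}=e^{k/16}\le2^{k/8}$. In the true experiment, therefore,

$$\Pr[u_j\in V_j(g)]\le k2^{-3k/8}\le1/4.$$

By Markov's inequality, with probability at least $1/2$ there are at least $d/2$ indices $j$ with $u_j\notin V_j(g)$. The predictor then fails on mass at least $dk/(512n)$. Averaging fixes a suitable $u$. ∎

**Corollary 4.8** (Minimax rate). *Let $\rho,\eta,d,n$ be as in Theorem 4.7, and let $\delta\le1/4$. Put $a=\eta\rho/100$. Consider all instances with $\tau^\star\le\rho$, with estimates of accuracy $\varepsilon=a$, and with $\mathrm{Gdim}(\mathcal H,\mathcal G,\tau,a)\le d$ for every $\tau$. The best worst-case bound on $\mathrm{Er}_{\mathcal P,(1+\eta)\rho}$ that randomized predictors achieve with probability $1-\delta$ is*

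$$\Theta\left(\min\left\{1,\ \frac{d\min\{1/\eta,\log(n/d)\}+\log(1/\delta)}n\right\}\right).$$

*Proof.* For the upper bound with $d/\eta$, apply Theorem 4.4 with slack $\eta/2$ and with $\alpha=\alpha_0=a$, $\tau_0=\rho+3a$, $\tau=\rho+5a$.

The upper bound with $d\log(n/d)$ is attained by min-max ERM, by the argument of [BCT25]. Indeed, let $Y=\mathcal P(f_S=1)$. Append $k\le n$ fresh points to $S$. Counting total labelings and using exchangeability gives $\mathbb EY^k\le\Phi_d(2n)/\binom{n+k}k$. Hence $\Pr[Y>2k/n]\le\Phi_d(2n)2^{-k}$. Take $k=\lceil\log_2(\Phi_d(2n)/\delta)\rceil$; the bound is trivial if this exceeds $n$.

Theorem 4.7(a) gives the first term of the lower bound. For the second, take two hypotheses that equal $0$ at $*$ and differ at a point $x$. Let $\mathcal P$ give mass $\gamma$ to the point mass on $(x,y)$, for a uniformly random bit $y$, and the rest to $\mathcal D_*$. With probability at least $(1-\gamma)^n/2$, the former domain is unseen and the predictor has error at least $1/2$ on it. This probability exceeds $\delta$ for $\gamma=\min\{1/2,\ln(1/(2\delta))/(2n)\}$. ∎

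## 5 Consequence for Classes of Finite VC Dimension

The learning goal of [DHS25, Definition 3.2] assumes $\tau^\star\le\tau-\alpha$ and asks for $\mathrm{Er}_{\mathcal P,\tau}\le\gamma$ with probability $1-\delta$. For VC classes, randomized predictors meet this goal at the same threshold $\tau$ with no factor $\log(1/\gamma)$.

**Corollary 5.1.** *Let $\mathrm{VCdim}(\mathcal H)=V\ge1$ and $0<\alpha<\tau<1$. For every $\mathcal G$, a randomized predictor meeting this goal can be learned from*

$$n=O\left(\frac{(\tau/\alpha)\,V\log(2/\alpha)+\log(1/\delta)}{\gamma}\right)$$

*domains, with finitely many examples from each.*

*Proof.* Put $a=\alpha/32$. By [DHS25, Theorem 5.2], the domain shattering dimension with margin $a$ is $O(V\log(1/a))$ at every threshold. Apply Theorem 4.4 with thresholds $\tau'=\tau-\alpha/2$ and $\tau'-2a$, with both margins and $\varepsilon$ equal to $a$, and with $\eta=\alpha/(2\tau)$. Its assumptions hold because $\tau-\alpha\le\tau'-5a$ and $a\le\eta\tau'/8$. The conclusion follows from $(1+\eta)\tau'\le\tau$. ∎

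## 6 Discussion and Limitations

**The second dimension.** Theorem 4.4 pays an additive $d_0$, which can be much larger than $d$. Theorem 4.1 avoids it, but loses a factor $\log(2/\eta)$ in the dimension term and a factor $1/\eta$ in the confidence term. We do not know whether $O((d/\eta+\log(1/\delta))/n)$ is achievable with $d$ alone.

**Scope of the lower bounds.** Our lower bounds are worst-case over pairs $(\mathcal H,\mathcal G)$, and they match the dependence on $\eta$ when the margins and $\varepsilon$ are $O(\eta\tau)$. Particular pairs can be easier. For deterministic predictors we locate the critical factor $2$, but not the optimal dependence on $\eta$ at factor $2+\eta$.

**Computation.** The learner of Theorem 4.1 needs only $O(\log(n/\delta)/\eta)$ calls to min-max ERM. The learner of Theorem 4.4 uses knowledge of $\mathcal G$ and solves a very large linear program. An efficient learner with the same guarantee remains open.

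## References

- [ACSZ23] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. FOCS 2023. arXiv:2304.09167.
- [AHHM21] N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. FOCS 2021.
- [AHMW26] N. Alon, S. Hanneke, S. Moran, T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336.
- [BCT25] R. Bourneuf, P. Charbit, S. Thomassé. A dense neighborhood lemma: applications of partial concept classes to domination and chromatic number. arXiv:2504.02992.
- [BHMZ20] O. Bousquet, S. Hanneke, S. Moran, N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. COLT 2020.
- [DGH26] C. Dwork, A. Ghasemi, L. Hu. Rural readiness: domain generalization with adversarially chosen domains. arXiv:2610.40468.
- [DHS25] C. Dwork, L. Hu, H. Shao. How many domains suffice for domain generalization? A tight characterization via the domain shattering dimension. arXiv:2506.16704.
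- [EHKV89] A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant. A general lower bound on the number of examples needed for learning. Information and Computation, 1989.
- [Han16] S. Hanneke. The optimal sample complexity of PAC learning. JMLR, 2016.
- [HS26] S. Hanneke, A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260.
- [Lar23] K. G. Larsen. Bagging is an optimal PAC learner. COLT 2023.
- [Mon26] O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514.
- [RT12] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA 2012.
- [RZ26] D. Rawal, N. Zhivotovskiy. Majority-of-three is optimal. arXiv:2606.13614.
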